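# One surplus instrument: identification and minimax estimation on convex supports in Nonparametric Instrumental Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Instrumental regression with $p$ regressors and $q$ instruments is studied when their joint support is smooth and strongly convex, and their density is a smooth positive function times a power $a-1\geqslant 0$ of a defining function of the support. No completeness, source or link condition is imposed. The support determines a set of regressor values, its *core*, which can have interior points only if $q>p$. For $p\geqslant2$, the regression function is identified on a ball under every such density if and only if the ball lies in the core. On balls in the regular part of the core, the minimax squared error over Sobolev classes of order $s>p/2$ is of exact order $n^{-2s/(2s+2a+2p-1)}$. A penalized estimator attains this rate knowing $s$ and $a$, but neither the support nor the density. If the support is an ellipsoid and $q>p\geqslant2$, no polynomial rate is possible outside the core under any such density.

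*Keywords:* Instrumental variable, Identification, Order condition, Minimax rate, Sobolev penalty, Generalized Radon transform

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

In nonparametric instrumental regression, a response $Y$, endogenous regressors $Z$ and instruments $W$ satisfy

$$Y=\varphi(Z)+U,\qquad Z\in[0,1]^p, \tag{1.1a}$$

$$\mathbb E(U|W)=0,\qquad W\in[0,1]^q. \tag{1.1b}$$

Let $f$ be the density of $(Z,W)$ and $f_W$ that of $W$. The function $\varphi$ solves

$$T\varphi=\mathbb E(Y|W=\cdot)f_W,\qquad Tg(w)=\int g(z)f(z,w)\,dz. \tag{1.2}$$

What can be learned about $\varphi$ depends on $T$, and the usual practice is to assume the properties of $T$ that are needed.

For identification, that property is injectivity, or completeness. Sufficient conditions are given by Newey and Powell (2003), D'Haultfœuille (2011), Andrews (2017) and Hu, Schennach, and Shiu (2017). Canay, Santos, and Shaikh (2013) show that it cannot be tested in general. For rates of convergence, one postulates a decay of eigenvalues, a sieve measure of ill-posedness, or a source or link condition. See Hall and Horowitz (2005), Blundell, Chen, and Kristensen (2007), Darolles, Fan, Florens, and Renault (2011), Chen and Reiss (2011), Chen and Christensen (2018) and, recently, Baquet and Van Bever (2026) and Han, Lane, and Sokullu (2026).

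Florens, Johannes, and Van Bellegem (2011) connect the two issues through the choice of a penalty. If $\|Tg\|$ is equivalent to a Sobolev norm of $g$ of negative order, then $\varphi$ is identified and a Sobolev penalty yields polynomial rates. They stress that this link condition is restrictive and that it excludes the Normal model. Without it, they estimate a minimal norm solution, which may differ from $\varphi$. Babii and Florens (2017), Bennett et al. (2023) and Meunier et al. (2024) develop this second approach, again under source or link conditions.

These results do not tell us which visible features of a distribution produce identification and a polynomial rate, nor for which values of $Z$. We address that question for densities that are smooth on a smooth, strongly convex support and vanish to order $a-1\geqslant0$ at its boundary. When $W$ approaches the boundary of its own support, the conditional support of $Z$ shrinks to a point. We call the set of these limit points the *core*. There are three results.

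(A) For $p\geqslant2$, the core is exactly the region on which the support guarantees identification. This gives an order condition: such a guarantee on an open set requires $q\geqslant p+1$.

(B) On the regular part of the core, the problem is mildly ill-posed of degree $a+(p-1)/2$ under every density in the class. For smoothness $s>p/2$ we find the minimax rate up to constants, and attain it without knowing $T$.

(C) For $p\geqslant2$, the global link condition fails under every density in the class, and no polynomial rate holds near the boundary of the support of $Z$. For ellipsoids with $q>p\geqslant2$, polynomial rates stop at the boundary of the core.

For continuous $\varphi$, identification on the core is an elementary limit argument, similar to identification at infinity (Chamberlain (1986)). The work lies in the converse and in the sharp rate. Both use ideas from tomography, since $T$ integrates over a family of convex sets.

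The pseudodifferential structure of normal operators of generalized Radon transforms is due to Guillemin and Sternberg (1977). Its stability under perturbation is used by Frigyik, Stefanov, and Uhlmann (2008) and Homan and Zhou (2017). The instability caused by unobserved directions is familiar from Natterer (1986) and Quinto (1993). Our null functions adapt a construction of Boman (1993) for integrals over lines. The step specific to the present problem is a rescaling at the boundary of the support of $W$. With a surplus instrument, it turns every density in the class into a small perturbation of one translation invariant model. For this reason the positive results need no analyticity and exclude no exceptional densities.

Sections 2, 3 and 4 treat (A), (B) and (C). Section 5 discusses what remains open, and the appendix contains the proofs.

## 2 Identification from the support

### 2.1 Smooth convex designs and their core

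We write $\|\cdot\|$ for $L^2$ norms with respect to Lebesgue measure, and $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(\mathbb R^p)$. The expression $x_+^{0}$ means $\mathbf 1\{x>0\}$.

**Assumption 2.1.** *The density of $(Z,W)$ is*

$$f=\rho_+^{\,a-1}F,\qquad a\geqslant1,$$

*where $\rho,F\in C^\infty(\mathbb R^{p+q})$ and the Hessian of $\rho$ is uniformly negative definite. The set $\Omega=\{\rho\geqslant0\}$ has nonempty interior and lies in $(0,1)^{p+q}$, and $F>0$ on $\Omega$.*

When $a=1$, the density is simply smooth and bounded away from zero on its support.

Let $\mathcal Z$ and $\mathcal W$ be the supports of $Z$ and $W$, and let $\Omega_w=\{z:(z,w)\in\Omega\}$ be the section at $w$. Define the smooth functions

$$\mu(w)=\arg\max_z\rho(z,w),\qquad v(w)=\max_z\rho(z,w).$$

Then $\mathcal W=\{v\geqslant0\}$ has a smooth boundary, and $\Omega_w=\{\mu(w)\}$ for $w\in\partial\mathcal W$. The *core* and its *regular part* are

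$$\mathcal C=\mu(\partial\mathcal W),\qquad 
\mathcal C_0=\{\mu(w):w\in\partial\mathcal W,\ \mu|_{\partial\mathcal W}\text{ has rank }p\text{ at }w\}.$$

Both sets depend on $\Omega$ only. The core is compact and $\mathcal C_0$ is open. By Sard's theorem, $\mathcal C\setminus\mathcal C_0$ has measure zero.

Since $\partial\mathcal W$ has dimension $q-1$, the set $\mathcal C_0$ is empty if $q\leqslant p$. If $q>p$, it is typically nonempty. Indeed, replacing $Z$ by $Z+\Pi W$ adds $\Pi w$ to $\mu(w)$, so the rank condition holds at a given boundary point for almost every matrix $\Pi$.

EXAMPLE 2.1 (Ellipsoids). After separate affine changes of $z$ and $w$, which affect only constants in our results, any ellipsoid has the form

$$\Omega=\{(z,w):|w|^2+|z-\Pi w|^2\leqslant1\}. \tag{2.1}$$

Here $\mu(w)=\Pi w$. If $q>p$, then $\mathcal C=\Pi\mathcal W$. If in addition $\Pi$ has rank $p$, then $\mathcal C_0$ is the interior of $\Pi\mathcal W$.

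EXAMPLE 2.2 (Elliptical laws). Suppose moreover that $f$ is a function of $|w|^2+|z-\Pi w|^2$. Then $\mathbb E(Z|W)=\Pi W$, so for $q>p$ the core is the range of the first stage fitted values. A Normal law conditioned on the region inside one of its density contours is of this type, with $a=1$. Condition (1.1b) is understood under the conditioned law.

### 2.2 A necessary and sufficient condition

Two solutions of (1.2) differ by a function that $T$ annihilates. Thus $\varphi$ is identified on a set if all such functions vanish there.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $O\subset\mathcal Z$ be an open ball.*

*(i) If $O\subset\mathcal C$, every $g\in L^2(\mathbb R^p)$ with $Tg=0$ vanishes almost everywhere on $O$.*

*(ii) Suppose that $p\geqslant2$ and $O\not\subset\mathcal C$. For every $\epsilon>0$ there is a density $f'$ with $|f'-f|\leqslant\epsilon f$, satisfying Assumption 2.1 with the same $\rho$ and $a$, whose operator annihilates a nonzero $g\in C_c^\infty(O)$.*

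**Remark 2.1.** **(i)** Minimal norm solutions may depend on the penalty that defines them. On the core, they all agree with $\varphi$ almost everywhere.

**(ii)** If $p\geqslant2$ and $q\leqslant p$, part (ii) applies to every ball.

**(iii)** When $q=p$, even a uniform density can fail to identify $\varphi$. Take (2.1) with $\Pi=\{p/(p+2)\}^{1/2}I$. Then $\mathbb E(|Z|^2|W)=p/(p+2)$, so $T$ annihilates $|z|^2-p/(p+2)$.

## 3 The optimal rate of convergence on the core

### 3.1 A local substitute for the link condition

Set

$$b=a+\frac{p-1}{2}.$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $S\subset\mathcal C_0$ be compact and let $s>0$. There is a constant $C$ such that, for all $g\in H^s(\mathbb R^p)$ and $0<h\leqslant1/2$,*

$$\|g\|_{L^2(S)}\leqslant C\left(h^{-b}\|Tg\|+h^{s}\|g\|_s\right). \tag{3.1}$$

A link condition of order $b$ would give (3.1) on the whole support by interpolation. Here the inequality follows from the shape of the support, and $g$ need not vanish outside the core.

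### 3.2 Convergence with an unknown operator

Fix $s>p/2$ and $R,\sigma>0$. We observe $n$ independent copies of $(Y,Z,W)$. Let $\mathcal P$ be the set of pairs $(\mathbb P,\varphi)$ such that $(Z,W)$ has density $f$, model (1.1) holds, $\|\varphi\|_s\leqslant R$ and $\mathbb E(Y^2|W)\leqslant\sigma^2$. The minimax risk on a set $S$ is

$$\mathcal R_n(S)=\inf_{\check\varphi}\ \sup_{\mathcal P}\ \mathbb E\|\check\varphi-\varphi\|^2_{L^2(S)}.$$

The infimum includes estimators that know $f$. The estimator we now define does not. Put

$$h=n^{-1/(2s+2b+p)},\qquad \alpha=h^{2s+2b}=\frac1{nh^p}. \tag{3.2}$$

From the first half of the sample, compute a density $\hat f$ such that

$$\mathbb P\left(\big\|\hat f^{1/2}-f^{1/2}\big\|^2>\alpha\right)=O(n^{-3}). \tag{3.3}$$

Lemma A.4 constructs one without knowledge of $\rho$ or $F$. Let $\hat Eg(w)$ be the conditional mean of $g(Z)$ given $W=w$ under $\hat f$, taken to be zero where $\hat f_W(w)=0$. With $\mathbb E_n$ denoting the average over the second half of the sample, define

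$$\tilde\varphi=\arg\min_{g\in H^s}\left\{\int(\hat Eg)^2\hat f_W-2\,\mathbb E_n\big[Y\hat Eg(W)\big]+\alpha\|g\|_s^2\right\},\qquad 
\hat\varphi=K_h*\tilde\varphi. \tag{3.4}$$

Here $K_h=h^{-p}K(\cdot/h)$. The kernel $K$ is bounded and compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil$. Thus $\hat\varphi$ is a smoothed Tikhonov estimator with a Sobolev penalty.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $s>p/2$, and let $S\subset\mathcal C_0$ be a closed ball of positive radius. There are constants $0<c<C<\infty$ such that, for all large $n$,*

$$c\,n^{-\frac{2s}{2s+2a+2p-1}}\leqslant\mathcal R_n(S)\leqslant
\sup_{\mathcal P}\mathbb E\|\hat\varphi-\varphi\|_{L^2(S)}^2\leqslant C\,n^{-\frac{2s}{2s+2a+2p-1}}.$$

**Remark 3.1.** **(i)** The exponent does not involve $q$. One surplus instrument gives the same exponent as any larger number.

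**(ii)** The estimator does not depend on $S$. It is optimal on every such ball without being told where the core is. The constants depend on $f$ and $S$.

**(iii)** For the conditioned Normal law of Example 2.2, with $q>p$ and $\Pi$ of rank $p$, the rate is $n^{-2s/(2s+2p+1)}$.

## 4 The loss of polynomial rates outside the core

Theorem 2.1(ii) exhibits unfavorable densities. The next result applies to every density in the class.

**Theorem 4.1.** *Let Assumption 2.1 hold with $p\geqslant2$, let $s>p/2$, and let $S$ be a closed ball of positive radius in the interior of $\mathcal Z$. Then $n^\epsilon\,\mathcal R_n(S)\to\infty$ for every $\epsilon>0$ in each of the following cases:*

*(a) $\operatorname{dist}(S,\partial\mathcal Z)<\delta_\Omega$, where $\delta_\Omega>0$ depends only on $\Omega$;*

*(b) $q<p$;*

*(c) $\Omega$ is the ellipsoid (2.1) and $S\not\subset\Pi\mathcal W$.*

For elliptical laws the lower bound can be made logarithmic.

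**Theorem 4.2.** *In case (c) of Theorem 4.1, suppose that $f$ is as in Example 2.2. Then $\mathcal R_n(S)\geqslant c(\log n)^{-2s}$ for some $c>0$ and all large $n$.*

**Remark 4.1.** **(i)** Consider an ellipsoid with $q>p\geqslant2$ and $\Pi$ of rank $p$. Under every density in the class, the rate is polynomial on balls in the interior of $\Pi\mathcal W$. It is slower than any power of $n$ on balls that leave $\Pi\mathcal W$.

**(ii)** The proof of case (a) gives functions $g_N=\chi\cos(N\xi\cdot z)$, with a fixed cutoff $\chi$, such that $\|Tg_N\|$ decreases faster than any power of $N$. Since $\|g_N\|_{-m}$ is of order $N^{-m}$, no inequality $\|Tg\|\geqslant d\|g\|_{-m}$ holds on $\mathcal Z$ when $p\geqslant2$. A global measure of ill-posedness therefore cannot detect the rate of Theorem 3.2.

## 5 Discussion

For smooth convex designs, identification and ill-posedness depend on the value of the regressors. The regular part of the core supports identification and a sharp polynomial rate, whatever the smooth factor in the density. With several regressors, the support guarantees identification on no open set beyond the core. In elliptical designs with surplus instruments, this region is the range of the first stage fitted values.

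Some cases are not settled. For a given density, we do not determine the rate on balls covered by neither Theorem 3.2 nor Theorem 4.1. These include the central region when $q=p$ and the exterior of the core when $p=1$. Theorem 4.2 is only a lower bound. The estimator requires $s$ and $a$, and the general first step in Lemma A.4 is not designed for computation. It can be replaced by any density estimator that satisfies (3.3).

## A Proofs

The notation $A\lesssim B$ means that $A\leqslant CB$ for a constant $C$, and $A\asymp B$ means that $A\lesssim B\lesssim A$. We put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We begin with the translation invariant model and its perturbations.

Let

$$D=\{(x,y,u)\in\mathbb R^p\times\mathbb R^p\times\mathbb R:\ |x-y|\leqslant2,\ -1\leqslant u\leqslant5\}.$$

Let $C_b^\infty(D)$ be the space of real smooth functions whose derivatives of all orders are bounded, with the topology of uniform convergence of each derivative. Fix a nonzero real $\eta\in C_c^\infty((1,2))$ and put $P_0=u-|x-y|^2$. For $P,G\in C_b^\infty(D)$ define

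$$Lg(y,u)=\eta(u)\int_{|x-y|\leqslant2}P(x,y,u)_+^{a-1}\,G(x,y,u)\,g(x)\,dx.$$

**Lemma A.1.** *There is a neighborhood of $(P_0,1)$ on which the following hold, with uniform constants.*

1. *$\|Lg\|\asymp\|g\|_{-b}$.*
2. *$\mathcal N=L^\star L$ is an isomorphism from $H^{j-b}$ onto $H^{j+b}$ for $j=0,1$.*
3. *For fixed $\chi\in C_c^\infty$, the commutator $[\mathcal N,\chi]$ is bounded from $H^{-b}$ to $H^{b+1}$.*

*Proof.* At $(P_0,1)$, the operator $\mathcal N$ is the Fourier multiplier

$$n_0(\xi)=\int\eta(u)^2u^{2a-2+p}\,m(\sqrt u\,|\xi|)^2\,du,$$

where $m(|\xi|)$ is the Fourier transform of $(1-|x|^2)_+^{a-1}$. Up to a positive constant, $m(t)=t^{-\nu}J_\nu(t)$, with $J_\nu$ the Bessel function of order $\nu=b-1/2$. Since $m$ is analytic and $m(0)>0$, the function $n_0$ is positive. The cosine asymptotics of $J_\nu$ then give $n_0(\xi)\asymp\langle\xi\rangle^{-2b}$.

Assertions 1 and 2 therefore follow if $\mathcal N:H^{j-b}\to H^{j+b}$ depends continuously on $(P,G)$ in operator norm. We prove this by computing its kernel.

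For $P$ near $P_0$ we can write $P=(u-d(x,y))P_1$, where $d$ is close to $|x-y|^2$ and $P_1$ is close to $1$. The kernel of $L$ is $(u-d)_+^{a-1}A$, with $A=\eta GP_1^{a-1}$. It vanishes for $|x-y|\geqslant3/2$. Its Fourier transform in $u$ is $e^{-i\tau d(x,y)}k(x,y,\tau)$, where

$$k(x,y,\tau)=\int_0^\infty e^{-i\tau\lambda}\lambda^{a-1}A\big(x,y,d(x,y)+\lambda\big)\,d\lambda.$$

This is a symbol of order $-a$, that is, $|\partial_{x,y}^\beta\partial_\tau^lk|\lesssim\langle\tau\rangle^{-a-l}$ for all $\beta$ and $l$. It depends continuously on $(P,G)$ in the corresponding seminorms. Where $|x-y|\leqslant3/4$ the integrand vanishes near $\lambda=0$, so there the same statements hold with arbitrarily negative order. By Plancherel's formula, $\mathcal N$ has the kernel

$$\frac1{2\pi}\iint e^{i\tau\Phi}\,\overline{k(x,y,\tau)}\,k(x',y,\tau)\,d\tau\,dy,\qquad\Phi=d(x,y)-d(x',y), \tag{A.1}$$

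which vanishes for $|x-x'|\geqslant3$.

Split (A.1) with smooth cutoffs. At $P_0$ we have $\nabla_y\Phi=-2(x-x')$. Hence, for $P$ near $P_0$, the gradient $\nabla_y\Phi$ is bounded away from zero where $|x-x'|\geqslant1/20$. Integration by parts in $y$ shows that this part of (A.1) is a smooth kernel with bounded derivatives, continuous in $(P,G)$. So are the parts where $|\tau|\leqslant2$ or $|x-y|\leqslant3/4$.

In the remaining part, $|x-x'|\leqslant1/10$, $|\tau|\geqslant1$ and $1/2\leqslant|x-y|\leqslant3/2$. Write

$$\Phi=(x-x')\cdot\Gamma,\qquad\Gamma=\int_0^1\nabla_xd\big(x'+\lambda(x-x'),y\big)\,d\lambda.$$

Use polar coordinates $y=(x+x')/2-\ell\theta$, with $\ell\in[0.4,1.6]$ and $\theta\in\mathbb S^{p-1}$. At $P_0$ we have $\Gamma=2\ell\theta$. Consequently, for $P$ near $P_0$, for fixed $(x,x',\ell)$ and for each sign of $\tau$, the map $(\tau,\theta)\mapsto\xi=\tau\Gamma$ is a diffeomorphism onto $\mathbb R^p\setminus\{0\}$. Its inverse has a Jacobian that is homogeneous of degree $1-p$ in $\xi$. After this change of variables and integration in $\ell$, the kernel becomes

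$$\int e^{i(x-x')\cdot\xi}\,\mathcal A(x,x',\xi)\,d\xi.$$

The amplitude $\mathcal A$ has order $-2a+1-p=-2b$, uniformly in $(x,x')$, and depends continuously on $(P,G)$ in the symbol seminorms.

The norm of such an operator from $H^{j-b}$ to $H^{j+b}$ is bounded by finitely many of these seminorms (Kumano-go (1981), Chapters 2 and 3). This proves the required continuity. For assertion 3, the amplitude is multiplied by $\chi(x')-\chi(x)$, and one integration by parts in $\xi$ lowers its order by one. □

**Lemma A.2.** *Every $z_0\in\mathcal C_0$ is the center of open balls $O'\subset O''$ with the following properties for $g\in L^2(\mathbb R^p)$.*

1. *There are $C,\gamma,\delta>0$ such that, for fixed $\chi'\in C_c^\infty(O'')$ and all $0<\varepsilon\leqslant\delta$,*
$$\|\chi'g\|_{-b}\lesssim\varepsilon^{-C}\big(\|Tg\|+e^{-\gamma/\varepsilon}\|g\|\big). \tag{A.2}$$
2. *For fixed $\chi\in C_c^\infty(O')$ there is $\chi'\in C_c^\infty(O'')$ such that $\chi g=g_1+g_2$, with*
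$$\|g_1\|_{-b}\lesssim\|Tg\|,\qquad\|g_2\|_{1-b}\lesssim\|\chi'g\|_{-b}. \tag{A.3}$$

*Proof.* Let $w_0\in\partial\mathcal W$ satisfy $\mu(w_0)=z_0$ and the rank condition. After an affine change of $z$, we may assume that $z_0=0$ and $\nabla_z^2\rho(0,w_0)=-2I$. The map $(\mu,v)$ has rank $p+1$ at $w_0$. We can therefore use local coordinates $w=w(\mu,v,t)$, with $t\in\mathbb R^{q-p-1}$ and $w_0=w(0,0,0)$. Taylor's formula gives

$$\rho(z,w)=v-(z-\mu)^\top B(z,w)(z-\mu),\qquad B(0,w_0)=I,$$

with $B$ smooth.

Let $\delta$ be small, $0<\varepsilon\leqslant\delta$ and $|t|\leqslant\delta$. Substitute $z=\varepsilon x$, $\mu=\varepsilon y$ and $v=\varepsilon^2u$. Take a cutoff $\zeta$ that equals one on the unit ball and is supported in the ball of radius two. With $F_0=F(0,w_0)$, put

$$P=u-(x-y)^\top\{I+\zeta(\varepsilon y/\delta)(B-I)\}(x-y),\qquad G=1+\zeta(\varepsilon y/\delta)(F/F_0-1).$$

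On $D$, the functions $P-P_0$ and $G-1$ and each of their derivatives are $O(\delta)$, uniformly in $\varepsilon$ and $t$. So Lemma A.1 applies for small $\delta$. Write $g_\varepsilon=g(\varepsilon\,\cdot)$. By convexity, the relevant sections lie entirely in $|x-y|<2$, and thus

$$Lg_\varepsilon(y,u)=\eta(u)F_0^{-1}\varepsilon^{2-2a-p}\,Tg\big(w(\varepsilon y,\varepsilon^2u,t)\big)\qquad\text{for }|y|\leqslant\delta/\varepsilon.$$

Averaging over $t$ shows that there is a $t$, depending on $g$ and $\varepsilon$, for which

$$\|Lg_\varepsilon\|_{L^2(|y|\leqslant\delta/\varepsilon)}\lesssim\varepsilon^{-C}\|Tg\|. \tag{A.4}$$

If $q=p+1$, no averaging is needed. Let $O'$ and $O''$ be balls in the new coordinates with radii $\delta/4$ and $\delta/2$. The word "ball" in the statement refers to these coordinates.

For assertion 1, take a smooth $\vartheta:\mathbb R^p\to[0,1]$ that vanishes on the ball of radius $1/2$ and equals one outside the unit ball. Define

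$$\omega(x)=\exp\{-(\kappa\delta/\varepsilon)\,\vartheta(\varepsilon x/\delta)\}.$$

Each derivative of $\log\omega$ of positive order is $O(\kappa)$. For small fixed $\kappa$ and $\delta$, Lemma A.1 therefore also applies with $G\,\omega(y)/\omega(x)$ in place of $G$. Applied to $\omega g_\varepsilon$, it gives

$$\|\omega g_\varepsilon\|_{-b}\lesssim\|\omega Lg_\varepsilon\|\lesssim\|Lg_\varepsilon\|_{L^2(|y|\leqslant\delta/\varepsilon)}+e^{-\kappa\delta/\varepsilon}\|g_\varepsilon\|.$$

We have $\omega=1$ on the support of $\chi'_\varepsilon$, and multiplication by $\chi'_\varepsilon$ is uniformly bounded on $H^{-b}$. Undoing the scaling costs a power of $\varepsilon$. Together with (A.4), this proves (A.2).

For assertion 2, fix $\varepsilon=\delta/40$ and write

$$\chi_\varepsilon g_\varepsilon=\mathcal N^{-1}\chi_\varepsilon L^\star Lg_\varepsilon+\mathcal N^{-1}[\mathcal N,\chi_\varepsilon]g_\varepsilon.$$

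The first term involves $Lg_\varepsilon$ only on $|y|\leqslant\delta/\varepsilon$. Since $L^\star:L^2\to H^b$ is bounded, (A.4) bounds its $H^{-b}$ norm by a multiple of $\|Tg\|$. The second term involves $g$ only on $|z|\leqslant\delta/4+3\varepsilon$. Choose $\chi'=1$ on a neighborhood of that set, and apply assertions 2 and 3 of Lemma A.1. □

The negative results rest on the following property of oscillating functions.

**Lemma A.3.** *Let $B$ be a closed ball disjoint from $\mathcal C$. Let $c_1>0$ be so small that $|\nabla_z\rho|\geqslant c_1$ whenever $z\in B$ and $|\rho(z,w)|\leqslant c_1$.*

1. *If $g$ is smooth and supported in $B$, then $Tg$ is smooth and $\|Tg\|_{C^m}\lesssim\|g\|_{C^m}$ for every $m$.*
2. *Fix $\chi\in C_c^\infty$. Let $g(z)=\chi((z-z_1)/\ell)\cos(N\xi\cdot z)$ be supported in $B$, with $|\xi|=1$ and $\ell\leqslant1\leqslant N\ell$. Let $w$ be such that the component of $\xi$ orthogonal to $\nabla_z\rho(z,w)$ has length at least $c_1$ for all $z\in\operatorname{supp}g$ with $|\rho(z,w)|\leqslant c_1$. Then, for all $m$ and $M$, the derivatives of $Tg$ of order $m$ at $w$ are $O(N^m(N\ell)^{-M})$, uniformly.*

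*Proof.* Such a $c_1$ exists because $\rho=0$ and $\nabla_z\rho=0$ together imply $z\in\mathcal C$. Using a cutoff in $\rho$, split $f$ into a smooth function and a term $\psi(\rho)F$, with $\psi$ supported in $[0,c_1]$. The smooth function is handled by integration by parts along $\xi$.

For the other term, use the distributional identity

$$\partial_{w_i}\psi(\rho)=\frac{\partial_{w_i}\rho}{|\nabla_z\rho|^2}\,\nabla_z\rho\cdot\nabla_z\psi(\rho).$$

It expresses a derivative of order $m$ in $w$ as $\int\psi(\rho)\,\mathcal Dg\,dz$, where $\mathcal D$ is a differential operator of order $m$ in $z$ with smooth coefficients. This proves assertion 1.

Let $X$ be the component of $\xi$ orthogonal to $\nabla_z\rho$. The vector field $X$ annihilates $\psi(\rho)$, and $X\cdot\xi\geqslant c_1^2$. Each integration by parts along $X$ therefore gains a factor $(N\ell)^{-1}$. □

**Proof of Theorem 2.1.** (i) If $Tg=0$, letting $\varepsilon\to0$ in (A.2) shows that $g=0$ almost everywhere on $\mathcal C_0$. The set $\mathcal C\setminus\mathcal C_0$ is null.

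(ii) *Geometry.* Choose $z_0\in O\setminus\mathcal C$. There is $c_0>0$ such that $|\rho|+|\nabla_z\rho|\geqslant2c_0$ for all $w$ and all $z$ near $z_0$. Let $B\subset O\setminus\mathcal C$ be a sufficiently small closed ball centered at $z_0$, with outer unit normal $\nu$. Set

$$t(w)=\max_{z\in B}\rho(z,w),$$

and let $z(w)$ be the maximizer. We need two facts.

First, there is $C_1$ such that the following holds for small $\ell$. If $t(w)\geqslant C_1\ell$, then $\rho(\cdot,w)\geqslant\ell$ on some ball of radius $3\ell$ centered on $\partial B$. When $z(w)\in\partial B$, this follows from Lipschitz continuity. Otherwise the gradient vanishes at $z(w)$, so $t(w)\geqslant2c_0$, and $\rho(\cdot,w)\geqslant c_0$ near $B$.

Second, suppose that $0\leqslant t(w)\leqslant c_0$. Then $z(w)\in\partial B$, and the gradient there is $\lambda\nu$ with $\lambda\geqslant c_0$. By concavity, every $z\in B\cap\Omega_w$ satisfies $\nu\cdot(z(w)-z)\leqslant t(w)/c_0$. Hence

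$$\operatorname{dist}(z,\partial B)\lesssim t(w),\qquad|z-z(w)|\lesssim t(w)^{1/2}\qquad\text{for }z\in B\cap\Omega_w. \tag{A.5}$$

*The null function.* For $k\geqslant k_0$, put

$$\ell_k=2^{-k},\qquad N_k=\ell_k^{-(p+a+1)},\qquad\epsilon_k=2^{-k^2}.$$

Fix a nonzero real $\chi\in C_c^\infty$ supported in the ball of radius $1/4$. Choose a maximal $\ell_k$-separated subset of $\partial B$. At each of its points $y$, choose a unit vector $\xi_y\perp\nu(y)$, which is possible because $p\geqslant2$. Define

$$g_k(z)=\sum_y\chi\Big(\frac{z-y+\ell_k\nu(y)}{\ell_k}\Big)\cos(N_k\xi_y\cdot z),\qquad g=\sum_{k\geqslant k_0}\epsilon_kg_k.$$

For large $k_0$, all summands at all levels have disjoint supports in $B$. Level $k$ has $O(\ell_k^{1-p})$ summands. The function $g$ is nonzero, and it is smooth because $\sum_k\epsilon_kN_k^m<\infty$ for every $m$.

By the first fact, when $t(w)\geqslant C_1\ell_k$ we have $\rho(\cdot,w)\geqslant\ell_k$ on the support of some summand of $g_k$. Therefore

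$$T(g_k^2)(w)\gtrsim\ell_k^{p+a-1}\qquad\text{if }t(w)\geqslant C_1\ell_k. \tag{A.6}$$

The functions $f(\cdot,w)$ are uniformly bounded and have uniformly bounded variation. One integration by parts in each summand thus gives

$$\|Tg_k\|_\infty\lesssim N_k^{-1}. \tag{A.7}$$

*The density.* Since $t$ is locally Lipschitz, mollification gives a smooth partition of unity $(\theta_k)_{k\geqslant k_0}$ on $\{t>0\}$ with the following properties. Each $\theta_k$ is supported in $\{t\geqslant C_1\ell_k\}$. For $k>k_0$ it is also supported in $\{t\leqslant8C_1\ell_k\}$. Its derivatives of order $m$ are $O(\ell_k^{-m})$. Put

$$\Theta=\sum_{k\geqslant k_0}\Theta_k,\qquad\Theta_k(z,w)=\frac{\theta_k(w)\,Tg(w)}{\epsilon_k\,T(g_k^2)(w)}\,g_k(z).$$

Each $\Theta_k$ is smooth, by Lemma A.3 and (A.6). Moreover, (A.6) and (A.7) give $\|\Theta_{k_0}\|_\infty\lesssim\ell_{k_0}^2$.

Now let $k>k_0$ and $w\in\operatorname{supp}\theta_k$. By (A.5), only levels $k'\geqslant k-C$ meet $\Omega_w$, and for these levels $\epsilon_{k'}/\epsilon_k\leqslant\ell_k^{-2C}$. The summands that meet $\Omega_w$ lie within $O(\ell_k^{1/2})$ of $z(w)$. Their directions $\xi_y$ are therefore almost orthogonal to $\nabla_z\rho$.

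By Lemma A.3, the function $Tg/\epsilon_k$ and each of its derivatives are $O(\ell_k^M)$ on $\operatorname{supp}\theta_k$, for every $M$. The derivatives of any given order of the other factors in $\Theta_k$ are bounded by a fixed power of $1/\ell_k$. Hence $\|\Theta_k\|_{C^m}\lesssim\ell_k$ for every $m$, with constants independent of $k_0$. It follows that $\Theta$ is smooth and that $\|\Theta\|_\infty\to0$ as $k_0\to\infty$.

Because the $g_k$ have disjoint supports,

$$\int g\,\Theta f\,dz=Tg\sum_k\theta_k=Tg\qquad\text{on }\{t>0\}.$$

Both sides vanish elsewhere. For large $k_0$, the density $f'$ proportional to $(1-\Theta)f$ has the required properties. □

**Proof of Theorem 3.1.** By compactness, it suffices to bound $\|\chi g\|$ for $\chi$ as in Lemma A.2. Split the Fourier transform of $\chi g$ at $|\xi|=1/h$. Since $b\geqslant1$, (A.3) yields

$$\|\chi g\|\lesssim h^{-b}\|Tg\|+h^{1-b}\|\chi'g\|_{-b}+h^s\|g\|_s.$$

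Apply (A.2) with $\varepsilon=\min\{\delta,\gamma/((s+b)|\log h|)\}$. The middle term is at most a constant times

$$h\,(1+|\log h|)^C\big(h^{-b}\|Tg\|+h^s\|g\|\big),$$

and the first factor is bounded. □

**Lemma A.4.** *There is an estimator $\hat f$, depending only on $s,a,p,q$ and the first half of the sample, that satisfies (3.3) under Assumption 2.1.*

*Proof.* We use the following result on selection by robust tests (Birgé (2006)). For any finite family $\mathcal F$ of densities, one can select $\hat f\in\mathcal F$ from $n'$ independent observations with arbitrary density $f$ so that, for $x\geqslant1$,

$$\|\hat f^{1/2}-f^{1/2}\|^2\leqslant C\Big(\min_{f'\in\mathcal F}\|f'^{1/2}-f^{1/2}\|^2+\frac{\log|\mathcal F|+x}{n'}\Big)$$

with probability at least $1-Ce^{-x}$. The constant $C$ is universal.

Consider polynomials $\rho',F'$ on $[0,1]^{p+q}$ of degree at most $h^{-1/(2(p+q))}$ in each variable, with Chebyshev coefficients in $n^{-4}\mathbb Z\cap[-n,n]$. Let $\mathcal F$ consist of the normalized functions $(\rho')_+^{a-1}F'_+$ that have positive integral. Then

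$$\log|\mathcal F|\lesssim h^{-1/2}\log n=o(n\alpha).$$

The degree is a positive power of $n$, and $\rho$ and $F$ are smooth. For large $n$, some pair therefore approximates $(\rho,F)$ uniformly within $\epsilon=O(n^{-3})$. Since $\nabla\rho\neq0$ on $\partial\Omega$, the coarea formula gives

$$\int\{(\rho+\epsilon)_+^{a-1}-(\rho-\epsilon)_+^{a-1}\}\lesssim\epsilon.$$

Thus $\mathcal F$ contains a density within $O(n^{-3})$ of $f$ in $L^1$, and hence in squared Hellinger distance. Take $x=3\log n$. □

**Proof of Theorem 3.2.** *Upper bound.* Condition on the first half of the sample. Give $H^s$ the inner product

$$(g,g')_*=\langle g,g'\rangle_s+\alpha^{-1}\int\hat Eg\,\hat Eg'\,\hat f_W,$$

with norm $\|\cdot\|_*$. Since $s>p/2$, we have $\|\hat Eg\|_\infty\leqslant\|g\|_\infty\lesssim\|g\|_*$. The first order condition for (3.4) is $(\tilde\varphi,g)_*=\alpha^{-1}\mathbb E_n[Y\hat Eg]$. In particular, $\|\tilde\varphi\|_*\lesssim n\,\mathbb E_n|Y|$. The exceptional event in (3.3) therefore contributes $O(n^{-1})$ to the risk, and we work on its complement.

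Write $\|\cdot\|_f$ and $\|\cdot\|_{\hat f}$ for the $L^2$ norms under the two densities. For bounded $\psi(w)$ and $g(z)$, the bound on the Hellinger distance gives

$$\big|\|\psi\|_f-\|\psi\|_{\hat f}\big|\leqslant\sqrt\alpha\,\|\psi\|_\infty,\qquad
\Big|\iint g\psi\,(f-\hat f)\Big|\leqslant\sqrt\alpha\,\|g\|_\infty\big(\|\psi\|_f+\|\psi\|_{\hat f}\big). \tag{A.8}$$

It follows that

$$\|\hat Eg\|_f+\|\hat Eg\|_{\hat f}\lesssim\sqrt\alpha\,\|g\|_*. \tag{A.9}$$

Let $m_g=\mathbb E(g(Z)|W=\cdot)$, extended by zero. We have

$$\|m_g\|_f^2=\int m_g\,\hat Eg\,\hat f_W+\iint g\,m_g\,(f-\hat f)\lesssim\sqrt\alpha\,\|g\|_*\|m_g\|_f+\alpha\|g\|_*^2.$$

Since $f_W$ is bounded, $\|Tg\|\lesssim\|m_g\|_f\lesssim\sqrt\alpha\,\|g\|_*$. Let $S'\subset\mathcal C_0$ be a slightly larger closed ball concentric with $S$. Theorem 3.1 and (3.2) give

$$\|g\|_{L^2(S')}\lesssim h^s\|g\|_*. \tag{A.10}$$

By (1.1), we have $\tilde\varphi-\varphi=\Delta_0+\Delta_1$, where

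$$(\Delta_0,g)_*=\alpha^{-1}\iint\varphi\,\hat Eg\,(f-\hat f)-\langle\varphi,g\rangle_s,\qquad
(\Delta_1,g)_*=\alpha^{-1}(\mathbb E_n-\mathbb E)[Y\hat Eg].$$

Inequalities (A.8) and (A.9) show that $\|\Delta_0\|_*\lesssim1$. By (A.10), $\|K_h*\Delta_0\|_{L^2(S)}\lesssim h^s$ for large $n$.

For $z\in S$, let $g_z$ represent the functional $g\mapsto K_h*g(z)$ in the inner product $(\cdot,\cdot)_*$. It depends only on the first half of the sample, and (A.10) gives $\|g_z\|_*\lesssim h^{s-p/2}$. Using (A.9),

$$\mathbb E\,|K_h*\Delta_1(z)|^2\lesssim\frac{\sigma^2\|\hat Eg_z\|_f^2}{n\alpha^2}\lesssim\frac{h^{2s-p}}{n\alpha}=h^{2s}.$$

Finally, $\|K_h*\varphi-\varphi\|\lesssim h^s$. The risk is therefore $O(h^{2s})$, and $2s+2b+p=2s+2a+2p-1$.

*Lower bound.* We use the reduction of Chen and Reiss (2011). Given $\varphi$, let $Y=m_\varphi(W)+V$, where $V\sim N(0,\sigma^2/2)$ is independent of $(Z,W)$. This defines an element of $\mathcal P$ if $\|\varphi\|_s$ is below a small constant $c_*$. The Kullback–Leibler divergence between the samples generated by $\varphi$ and $\varphi'$ is $n\|m_{\varphi-\varphi'}\|_f^2/\sigma^2$.

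Put $r=v(w)^{1/2}$. By strong concavity, $\Omega_w$ lies between two balls with radii of order $r$. On $\Omega_w$ we have

$$|\nabla_z\rho|\lesssim r,\qquad\rho\asymp r\operatorname{dist}(z,\partial\Omega_w),\qquad f_W(w)\asymp r^{2a-2+p}. \tag{A.11}$$

Since $\nabla v\neq0$ on $\partial\mathcal W$, the set $\{w\in\mathcal W:r\leqslant h\}$ has volume $O(h^2)$, and $\int_{\mathcal W}dw/r<\infty$.

Fix an integer $M\geqslant a$ and a nonzero $\psi\in C_c^\infty((0,1)^p)$ orthogonal to all polynomials of degree less than $M$. Let $\psi_j=\psi((\cdot-z_j)/h)$ run over the cubes of a grid of mesh $h$ that lie in $S$. Their number is of order $h^{-p}$.

If $r\leqslant h$, only boundedly many cubes meet $\Omega_w$, so $\sum_jm_{\psi_j}(w)^2\lesssim1$.

Suppose that $r>h$. At a point of $\Omega_w$ at distance $d$ from its boundary, (A.11) bounds the derivatives of $f(\cdot,w)$ of order $M$ by a multiple of $(rd)^{a-1}d^{-M}$. Consider a cube that meets $\Omega_w$ and whose distance to $\partial\Omega_w$ lies in $[lh,(l+1)h)$. Taylor's formula for $l\geqslant1$, and a direct bound for $l=0$, give

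$$|m_{\psi_j}(w)|\lesssim(h/r)^{p+a-1}(1+l)^{-1}.$$

For each $l$ there are $O((r/h)^{p-1})$ such cubes. Hence $\sum_jm_{\psi_j}(w)^2\lesssim(h/r)^{2a+p-1}$.

Integrating both cases against $f_W$ yields

$$\sum_j\|m_{\psi_j}\|_f^2\lesssim h^{2a+p}+h^{2a+p-1}\int_{\mathcal W}\frac{dw}r\lesssim h^{2b}.$$

At least half of the indices therefore satisfy $\|m_{\psi_j}\|_f^2\lesssim h^{2b+p}$. Keep those, and consider $\varphi=ch^s\sum_j\beta_j\psi_j$ with $\beta_j\in\{0,1\}$. For small $c$, these functions have Sobolev norm below $c_*$. Changing one $\beta_j$ gives a divergence $O(nh^{2s+2b+p})=O(1)$. Assouad's lemma (Tsybakov (2009), Chapter 2) gives $\mathcal R_n(S)\gtrsim h^{-p}h^{2s+p}=h^{2s}$. □

**Proof of Theorem 4.1.** In the Gaussian submodel just used, the two point bound gives

$$\mathcal R_n(S)\gtrsim\|g\|^2_{L^2(S)}\qquad\text{whenever }\|g\|_s\leqslant c_*\text{ and }n\|m_g\|_f^2\leqslant1. \tag{A.12}$$

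Call a unit vector $\xi$ *hidden at* $z_0$ if $\nabla_z\rho(z_0,w)\notin\mathbb R\xi$ for every $w$ with $\rho(z_0,w)=0$. This implies $z_0\notin\mathcal C$.

Suppose that a direction is hidden at an interior point $z_0$ of $S$. Let $\chi$ be a cutoff supported in a small ball around $z_0$, and set $g_N=\chi\cos(N\xi\cdot z)$. By compactness, Lemma A.3 applies for all $w$, so $\|Tg_N\|_\infty=O(N^{-M})$ for every $M$. The values of $w$ whose sections meet the support of $\chi$ form a compact subset of the interior of $\mathcal W$. On that set $f_W$ is bounded below, so $\|m_{g_N}\|_f=O(N^{-M})$ as well. Applying (A.12) to $cN^{-s}g_N$ with $N=n^{\epsilon/(4s)}$ gives $\mathcal R_n(S)\gtrsim n^{-\epsilon/2}$.

It remains to find a hidden direction in each case.

(a) Over $z_*\in\partial\mathcal Z$ there is exactly one point $(z_*,w_*)$ of $\Omega$. There $\nabla_w\rho=0$, so $\nabla_z\rho\neq0$. Any unit vector orthogonal to $\nabla_z\rho(z_*,w_*)$ is hidden at all points near $z_*$. Compactness of $\partial\mathcal Z$ gives $\delta_\Omega$.

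(b) The core is null, so we can choose an interior point $z_0$ of $S$ outside it. The set $\{w:\rho(z_0,w)=0\}$ is a compact manifold of dimension $q-1<p-1$. Its images under the smooth maps $\pm\nabla_z\rho/|\nabla_z\rho|$ cannot cover $\mathbb S^{p-1}$.

(c) Choose an interior point $z_0$ of $S$ outside the compact convex set $\Pi\mathcal W$. There is a vector $\nu$ with $\nu\cdot(z_0-\Pi w)>0$ for all $w\in\mathcal W$. On the boundary of $\Omega$, the gradient $\nabla_z\rho(z_0,w)$ is a nonzero multiple of $z_0-\Pi w$. Hence every unit vector orthogonal to $\nu$ is hidden at $z_0$. □

**Proof of Theorem 4.2.** Take $z_0$ and $\nu$ as in case (c). Let $\pi$ be the orthogonal projection onto a two dimensional subspace that contains $\nu$. In that plane, choose a disc with center $y_*$ and radius $r_*$ that contains $\pi\Pi\mathcal W$ in its interior and has $\pi z_0$ in its exterior. Let $(r,\theta)$ be the polar coordinates of $\pi z-y_*$. For integers $l\geqslant1$, put

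$$u_l(z)=J_l(lr/r_*)\cos(l\theta).$$

This function solves $\Delta u_l+(l/r_*)^2u_l=0$ on $\mathbb R^p$. Its mean over any sphere is therefore its value at the center times a factor of modulus at most one. Given $W$, the vector $Z-\Pi W$ is spherically symmetric. Consequently $|m_{u_l}(w)|\leqslant|u_l(\Pi w)|$.

We use three classical facts about Bessel functions. The first two are in Watson (1944, Chapter 8), and the third follows from Agmon and Hörmander (1976).

1. On compact subsets of $[0,1)$, we have $|J_l(lx)|\leqslant e^{-cl}$.
2. On compact subsets of $(1,\infty)$,
$$J_l(lx)=\Big(\frac{2}{\pi l\sqrt{x^2-1}}\Big)^{1/2}\Big\{\cos\Big(l\sqrt{x^2-1}-l\arccos\frac1x-\frac\pi4\Big)+O(l^{-1})\Big\}.$$
3. Uniformly in $l$ and $X$, we have $\int_0^XJ_l(x)^2x\,dx\lesssim X$.

The first fact gives $\|m_{u_l}\|_f\leqslant e^{-cl}$. The second, used near $z_0$, gives $\|u_l\|_{L^2(S)}\gtrsim l^{-1/2}$. The third bounds the $L^2$ norm of $u_l$ on any fixed ball by a multiple of $l^{-1/2}$.

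Let $\chi$ be a cutoff equal to one on $\mathcal Z$. Interior elliptic estimates then give $\|\chi u_l\|_s\lesssim l^{s-1/2}$. Apply (A.12) to $g=c\,l^{1/2-s}\chi u_l$, with $l=\lceil C\log n\rceil$ and $C$ large. This yields $\mathcal R_n(S)\gtrsim l^{-2s}$. □
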